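\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.2cm, right=2.2cm, bottom=2.5cm, top=2.5cm]{geometry}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The value of market segmentation in a PDE model of goodwill dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the goodwill model of Bogusz and G\'orajski a firm adapts its advertising to the usage experience of its consumers. We ask how much this ability is worth, assuming that advertising is not capped and that the depreciation rate is at most one. Every campaign can be replaced by an explicit mass campaign which spends at most $\sqrt5/2$ times as much and produces at least as much goodwill in every segment and every time window, once the window is widened by one usage period at each end. For a linear advertising response this constant is best possible. For subcritical recommendations and all concave power responses and revenues, we find the exact worst-case ratio of the optimal segmented and mass profits, before fixed costs, in the limit of a long horizon and a small interest rate. If moreover revenue is linear, mass advertising secures at least $4/5$ of the optimal gain from advertising at every horizon and interest rate.
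\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the double control problem of Bogusz and G\'orajski \cite{BG}, in which product goodwill evolves according to
\begin{align}\label{1}\left\{\begin{array}{ll}
\partial_tG(t,a)+\partial_aG(t,a)+\delta(a)G(t,a)=u^\rho(t,a), & t\ge0,\ a\in[0,1],\smallskip\\
G(t,0)=\int_0^1\left(R(a)G(t,a)+u^\rho(t,a)\right)da+u_0^\rho(t), & t>0,\smallskip\\
G(0,a)=G_0(a), & a\in[0,1].\end{array}\right.
\end{align}
The segment $a$ is the usage experience of a consumer, $\delta$ is the depreciation rate and $R$ is the recommendation rate. The controls $u$ and $u_0$ are the advertising addressed to current users and to new consumers. The firm maximizes its profit before fixed costs,
\begin{align}\label{J}
J=\int_0^Te^{-rt}\left(K\int_0^1G^\gamma(t,a)\,da-\frac\beta2\Big(u_0^2(t)+\int_0^1u^2(t,a)\,da\Big)\right)dt,\qquad \rho,\gamma\in(0,1],
\end{align}
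over nonnegative controls. We impose no cap on the advertising intensity, which is the case $I=\infty$ of \cite{BG}.

Segmentation by usage experience is the distinctive feature of this model. In \cite{BG} the optimal profit $V$ is compared with the profit $J_0$ of a firm that does not advertise. That comparison does not separate the benefit of advertising from the benefit of segmentation. We therefore compare $V$ with the optimal profit $W$ from \emph{mass campaigns}, in which $u$ does not depend on $a$. How much can a firm lose by not knowing how long its consumers have used the product?

The answer is governed by one constant. Put $n=\frac2{2-\rho}$ and $\theta=\frac{\rho\gamma}{2-\rho\gamma}$, and for $\lambda>0$ define
\begin{align}\label{c}
Q_n(x)=\frac{1+\int_0^1(1+x)^n\,da}{1+\big(1+\int_0^1x\,da\big)^n},\qquad
c(\rho,\lambda)=\max_{0\le\alpha\le1}Q_n(x_\alpha)^{\frac1{n-1}},\qquad x_\alpha(a)=e^{\lambda a}\one_{[0,\alpha]}(a).
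\end{align}
We shall see that $c(\rho,1)\le c(1,1)=\sqrt5/2\approx1.118$.

Suppose first that $\delta\le1$, as in \cite{BG}. To every campaign we assign a mass campaign which spends $c(\rho,1)$ times as much at each moment. It produces at least as much goodwill in every segment and every time window, provided that the window is widened by $1$ at both ends (Theorem \ref{t:dom}). The construction does not depend on $R$, $\delta$ or $G_0$, and the constant cannot be lowered (Corollary \ref{c:sharp}). For $\rho=1$ the two intensities of this campaign are in the golden ratio $\varphi=\frac{1+\sqrt5}2$.

Next let $\delta\le\lambda$, and let recommendations be subcritical, that is, $\int_0^1R(a)e^{-\int_0^a\delta}da<1$. Theorem \ref{t:long} shows that for all $\rho,\gamma\in(0,1]$
$$\sup_{R,\,\delta}\ \lim_{T\to\infty,\ r\to0}\ \frac VW=c(\rho,\lambda)^\theta .$$
Thus for $\delta\le1$ segmentation raises the long-run profit by less than $11.81\%$. For $\rho=1$ the worst case is approached when recommendations are almost self-sustaining and come from users with experience close to $\ln\varphi$. The reason for the bound is that, in a stationary undiscounted regime, a user with experience $a$ is worth at most $e^{\int_0^a\delta}$ new consumers, and new consumers can be reached without any segmentation.

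We also treat arbitrary horizons and interest rates. For $\delta\le1$ and subcritical recommendations, $V/W$ is bounded by an absolute constant (Theorem \ref{t:unif}), and if $\gamma=1$ then $W-J_0\ge\frac45(V-J_0)$ (Theorem \ref{t:lin}). We do not determine the best constants in these last two bounds.

Section \ref{s:lit} discusses earlier work, and Section \ref{s:model} fixes the assumptions and solves the state equation. The mass campaign is constructed in Section \ref{s:dom}. Section \ref{s:profit} compares the optimal profits, and Section \ref{s:sim} applies the results to the scenarios simulated in \cite{BG}.

\section{Literature review}\label{s:lit}
Goodwill as a stock built by advertising goes back to Nerlove and Arrow \cite{NA}. Versions described by a transport equation were studied by Barucci and Gozzi \cite{BaG}, Grosset and Viscolani \cite{GV05}, and Faggian and Grosset \cite{FG}. Bogusz and G\'orajski \cite{BG} introduced usage experience and recommendations. They proved existence and uniqueness of the optimal controls and computed them from the maximum principle of \cite{FTV}. Loyalty programs were added in \cite{GM}, and steady states of the related vintage capital problem are described in \cite{FGK}.

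The work closest to our question is that of Grosset and Viscolani \cite{GV08}. In a segmented Nerlove--Arrow model they solve explicitly both the problem with one control per segment and the problem with a single medium, and obtain a preference index for media. Favaretto and Viscolani \cite{FV} solve the corresponding two problems for a seasonal good. These comparisons are expressed through the given parameters of the segments. In \eqref{1} consumers move between segments and recruit one another, and this restricts the relative values of the segments whatever the parameters are. The benefit of targeting under competition and in auctions is studied in \cite{ISV} and \cite{BHV}.

We borrow the worst-case point of view from the theory of price discrimination. Malueg and Snyder \cite{MS} bound the ratio of discriminatory to uniform profit. Bergemann, Castro and Weintraub \cite{BCW} show that a uniform price earns at least half of the discriminatory profit when the profit functions are concave with a common bounded support. We know of no earlier bound of this kind for age-structured goodwill. The renewal representation, the time averaging and the adjoint equation used below are standard, and Proposition \ref{p:ext} is a reverse H\"older inequality in the spirit of the Kantorovich inequality.

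\section{Goodwill model with mass advertising}\label{s:model}
Throughout, $K,\beta,T>0$, $r\ge0$, and $R,\delta,G_0$ are bounded nonnegative Borel functions on $[0,1]$. We write
$$D(a)=e^{-\int_0^a\delta(s)ds},\qquad k=RD,\qquad R_0=\int_0^1k(a)\,da,\qquad \Omega=\int_0^Te^{-rt}dt,$$
and $\mu=1/(1-R_0)$ when $R_0<1$. The standing assumptions of \cite{BG} are $\delta\le1$ and $R_0<1$. Each result below lists the assumptions it uses. Integrals without limits are taken over $[0,1]$.

\begin{definition}
A campaign is a pair $(u_0,u)$ of nonnegative Borel functions, bounded on bounded time intervals. It is a mass campaign if $u(t,a)$ does not depend on $a$. The suprema of \eqref{J} over all campaigns and over mass campaigns are denoted by $V=V(T)$ and $W=W(T)$. The profit of the zero campaign is $J_0=J_0(T)$.
\end{definition}

We describe a campaign by its effects $\bv=(v_0,v)=(u_0^\rho,u^\rho)$. Let $m=2/\rho$, so that $\frac1m+\frac1n=1$ and $m\theta=\gamma(1+\theta)$. The rate of spending is then $\frac\beta2|\bv(t)|^m$, where
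$$|\bv(t)|=\Big(v_0^m(t)+\int v^m(t,a)\,da\Big)^{1/m}.$$
Campaigns and goodwill are extended by zero to $t<0$.

Equation \eqref{1} is understood along characteristics (cf.\ \cite[Section 4.3]{BG}). By linearity $G=G^0+\cG\bv$, where $G^0\ge0$ is the solution without advertising and $\cG\bv$ is the solution with $G_0=0$. Put
\begin{align}\label{X}
X(s,a)=v_0(s)+\int v(s,b)\,db+\int_0^a\frac{v(s+b,b)}{D(b)}\,db,\qquad s\in\mathbb R.
\end{align}
Then $\cG\bv(s+a,a)=D(a)\left(X(s,a)+B(s)\right)$, where $B(s)=\int R(b)\,\cG\bv(s,b)\,db$. Hence $B$ solves the renewal equation $B(s)=\int k(b)X(s-b,b)\,db+(k*B)(s)$. The measure $U=\sum_{j\ge0}k^{*j}$, with $k^{*0}$ the unit mass at $0$, is locally finite because $k$ is bounded. We obtain
\begin{align}\label{G}
\cG\bv(t,a)=D(a)\Big(X(t-a,a)+\int_{[0,\infty)}\int k(b)\,X(t-a-\sigma-b,b)\,db\,U(d\sigma)\Big).
\end{align}
In particular $\cG$ is linear and positive, commutes with delays, and involves only values of $\bv$ at times not later than $t$. If $R_0<1$ and the pair $\bv$ does not depend on time, the corresponding stationary goodwill is
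\begin{align}\label{Gbar}
\bar\cG\bv=D\Big(\bar X+\mu\int k\bar X\Big),\qquad \bar X(a)=v_0+\int v+\int_0^a\frac vD .
\end{align}

We shall often use two reductions. Let $V^\circ$ and $W^\circ$ be the optimal profits for $G_0=0$. Since $z\mapsto z^\gamma$ is increasing and subadditive,
\begin{align}\label{red}
V^\circ\le V\le J_0+V^\circ,\qquad W^\circ\le W\le J_0+W^\circ .
\end{align}
Moreover, if $G_0=0$ and $\bv$ has discounted revenue $P$ and discounted cost $C>0$, then the best multiple of $\bv$ earns
\begin{align}\label{scale}
\max_{s\ge0}\left(s^\gamma P-s^mC\right)=c_0P^{1+\theta}C^{-\theta},
\end{align}
where $c_0>0$ depends only on $\rho$ and $\gamma$.

\section{Replacing a segmented campaign by a mass campaign}\label{s:dom}

\subsection{The extremal problem for the relative values of the segments}
For $\lambda>0$ let $\cX_\lambda$ be the set of bounded measurable $x\ge0$ on $[0,1]$ with $x(a)\le1+\lambda\int_0^ax$ for all $a$. Define
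$$\chi(y)=\frac{(1+y)^n-1}y=n\int(1+sy)^{n-1}ds,\qquad \Lambda(M)=2+\int_0^M\chi(1+\lambda s)\,ds .$$

\begin{prop}\label{p:ext} Let $\lambda>0$.
\begin{enumerate}
\item If $\delta\le\lambda$, $x\ge0$, $x(0)\le1$ and $Dx$ is nonincreasing, then $x\in\cX_\lambda$.
\item If $x\in\cX_\lambda$ and $M=\int x$, then $M\le(e^\lambda-1)/\lambda$ and $1+\int(1+x)^n\le\Lambda(M)$. Moreover,
$$c(\rho,\lambda)^{n-1}=\max_{x\in\cX_\lambda}Q_n(x)=\max_{0\le M\le(e^\lambda-1)/\lambda}\frac{\Lambda(M)}{1+(1+M)^n}.$$
\item $Q_n(x)\le Q_2(x)^{n-1}$ for every bounded measurable $x\ge0$.
\item $1<c(\rho,\lambda)\le c(1,\lambda)$, $c(1,1)=\sqrt5/2$, and $c(1,\lambda)\sim\lambda/2$ as $\lambda\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Part 1.} We have $1\ge D(a)x(a)$ and $\lambda\int_0^ax\ge D(a)x(a)\int_0^a\delta/D=x(a)(1-D(a))$. Add these inequalities.

\emph{Part 2.} The bound on $M$ follows from Gronwall's inequality. Since $\chi$ is increasing,
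$$(1+x(a))^n=1+x(a)\chi(x(a))\le1+x(a)\,\chi\Big(1+\lambda\int_0^ax\Big).$$
Integration gives $1+\int(1+x)^n\le\Lambda(M)$. Equality holds for each $x_\alpha\in\cX_\lambda$, and $\int x_\alpha$ takes every value in $[0,(e^\lambda-1)/\lambda]$.

\emph{Part 3.} Let $y=1+\int x$ and $\pi_n=y^n/(1+y^n)$, so that $\pi_n\le\pi_2$. Let the random variable $Z$ equal $1$ with probability $1-\pi_n$, and otherwise equal $(1+x(a))/y$ with $a$ uniform on $[0,1]$. Then $\mathbb EZ=1$ and $\mathbb EZ^n=Q_n(x)$. Jensen's inequality for the measure $Z\,d\mathbb P$ gives $\mathbb EZ^n\le(\mathbb EZ^2)^{n-1}$. Finally,
$$\mathbb EZ^2=1+\pi_ny^{-2}\operatorname{Var}x\le1+\pi_2y^{-2}\operatorname{Var}x=Q_2(x).$$

\emph{Part 4.} Since $Q_n(x)>1$ for nonconstant $x$, the first assertion follows from part 3. For $n=2$ we have $\Lambda(M)=2+3M+\lambda M^2/2$. The value of $c(1,1)$ now follows from the identity
\begin{align}\label{gold}
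\frac{\sqrt5}2\left(2+2M+M^2\right)-\Big(2+3M+\frac{M^2}2\Big)=\frac1\varphi\,(1+M-\varphi)^2
\end{align}
and from $\varphi<e$. For $\lambda\ge3$ the quotient $\Lambda(M)/(2+2M+M^2)$ is at most $\lambda/2$, and at $M=(e^\lambda-1)/\lambda$ it is asymptotic to $\lambda/2$.
\end{proof}

\subsection{A mass campaign which serves all segments at once}

\begin{theorem}\label{t:dom}
There are $\omega_0,\omega>0$, depending only on $\rho$ and satisfying $\omega_0^m+\omega^m=c(\rho,1)$, with the following property. Let $\delta\le1$, and let $R$ and $G_0$ be arbitrary. For a campaign $\bv$ with goodwill $G$, let $\hat G$ be the goodwill of the mass campaign
$$\hat v_0(t)=\omega_0|\bv(t)|,\qquad \hat v(t,a)=\omega|\bv(t)| .$$
Then $\hat\bv$ spends $c(\rho,1)$ times as much as $\bv$ at each moment, and
\begin{align}\label{dom}
\int_{t_1}^{t_2}G(t,a)\,dt\le\int_{t_1-1}^{t_2+1}\hat G(t,a)\,dt\qquad\text{for all } a\in[0,1]\text{ and } t_1\le t_2 .
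\end{align}
For $\rho=1$ one may take $\omega_0^2=1/(2\varphi)$ and $\omega^2=\varphi/2$, so that $\hat u=\varphi\,\hat u_0$.
\end{theorem}

The same two weights work for all segments because of the next lemma.

\begin{lemma}\label{l:tan}
Let $\lambda=1$. There are $\omega_0,\omega>0$ with $\omega_0^m+\omega^m=c(\rho,1)$ such that $\Lambda(M)^{1/n}\le\omega_0+\omega(1+M)$ for all $M\in[0,e-1]$. For $\rho=1$ they have the values stated above.
\end{lemma}

\begin{proof}
We first show that $\Lambda^{1/n}$ is concave. Since $0<n-1\le1$, the function
$$\eta(y)=\Big(\int(1+sy)^{n-1}ds\Big)^{1/(n-1)},\qquad y\ge0,$$
is concave by the reverse Minkowski inequality. Also $\eta\ge1$ and $\eta'(0)=\frac12$. With $y=1+M$ we have $\Lambda=2+n\int_1^y\eta^{n-1}$, and therefore
$$\eta'(y)\Lambda\le1+n\int_1^y\eta^{n-1}\eta'=1+\eta(y)^n-\eta(1)^n\le\eta(y)^n .$$
As $\Lambda'=n\eta^{n-1}$ and $\Lambda''=n(n-1)\eta^{n-2}\eta'$, this says that $n\Lambda\Lambda''\le(n-1)(\Lambda')^2$, which is the required concavity.

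Write $c=c(\rho,1)$ and $q(M)=c^{1/m}\left(1+(1+M)^n\right)^{1/n}$. By Proposition \ref{p:ext}.2, the function $q-\Lambda^{1/n}$ is nonnegative on $[0,e-1]$ and vanishes at some $M_*$. Hence $(q-\Lambda^{1/n})'(M_*)(M-M_*)\ge0$ on this interval. So $\Lambda^{1/n}$ lies below its own tangent at $M_*$, which lies below the tangent of $q$ at $M_*$. With $y_*=1+M_*$, the latter is $\omega_0+\omega(1+M)$, where
$$\omega_0=c^{1/m}(1+y_*^n)^{-1/m},\qquad \omega=y_*^{n-1}\omega_0 .$$
Since $m(n-1)=n$, we get $\omega_0^m+\omega^m=c$. For $\rho=1$, \eqref{gold} gives $y_*=\varphi$, and $1+\varphi^2=\sqrt5\,\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dom}]
Fix $a$, and put $x=\one_{[0,a]}/D$ and $M=\int x$. By H\"older's inequality, Proposition \ref{p:ext} and Lemma \ref{l:tan},
$$v_0(t)+\int(1+x(b))\,v(t,b)\,db\le\left(\omega_0+\omega(1+M)\right)|\bv(t)| .$$
For $s\in[t_1,t_2]$, all times appearing in \eqref{X} lie in $[t_1,t_2+1]$. Consequently
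$$\int_{t_1}^{t_2}X(s,a)\,ds\le\left(\omega_0+\omega(1+M)\right)\int_{t_1}^{t_2+1}|\bv(t)|\,dt .$$
On the other hand, the function $\hat X$ associated with $\hat\bv$ satisfies
$$\int_{t_1-1}^{t_2+1}\hat X(s,a)\,ds=(\omega_0+\omega)\int_{t_1-1}^{t_2+1}|\bv(t)|\,dt+\omega\int x(b)\int_{t_1-1+b}^{t_2+1+b}|\bv(t)|\,dt\,db,$$
and every time interval on the right contains $[t_1,t_2+1]$. Thus \eqref{dom} holds with $X,\hat X$ in place of $G,\hat G$, for all $a$ and all $t_1\le t_2$. This family of inequalities is preserved by translations in time and by superposition with nonnegative weights. By \eqref{G} it holds for $\cG\bv$ and $\cG\hat\bv$. Adding $G^0\ge0$ to both functions completes the proof.
\end{proof}

\section{The optimal profits of segmented and mass advertising}\label{s:profit}

\subsection{The exact long-run value of segmentation}
Note that $\Omega\to\infty$ if and only if $T\to\infty$ and $r\to0$.

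\begin{theorem}\label{t:long}
Let $\delta\le\lambda$ and $R_0<1$.
\begin{enumerate}
\item If $\Omega>1+\mu$, then
$$V-J_0\le c(\rho,\lambda)^\theta\Big(1-\frac{1+\mu}\Omega\Big)^{-1-\theta}W .$$
\item As $\Omega\to\infty$, the ratio $V/W$ has a limit which does not depend on $G_0$, $K$ or $\beta$. The supremum of this limit over all $\delta\le\lambda$ and all $R$ with $R_0<1$ equals $c(\rho,\lambda)^\theta$.
\end{enumerate}
\end{theorem}

We begin with the stationary problem. Let $A_V$ be the supremum of $\int(\bar\cG\bv)^\gamma$ over time-independent pairs with $|\bv|\le1$. Let $A_W$ be the same supremum over mass pairs.

\begin{lemma}\label{l:stat}
The supremum of $A_V/A_W$ over all $\delta\le\lambda$ and all $R$ with $R_0<1$ equals $c(\rho,\lambda)^{\gamma/m}$.
\end{lemma}

\begin{proof}
Write $c=c(\rho,\lambda)$. The mass pairs with $|\bw|\le1$ form a compact convex subset of $\mathbb R^2$, so $A_W$ is attained at some $\bw\ne0$. The function $\bar\cG\bw\ge(w_0+w)D$ is bounded away from zero. Put $f=(\bar\cG\bw)^{\gamma-1}$ and $\pi=fD+\mu k\int fD$. By \eqref{Gbar} and Fubini's theorem,
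$$\mathcal F(\bv):=\int f\,\bar\cG\bv=\int\pi\bar X=\Big(\int\pi\Big)\Big(v_0+\int(1+x)v\Big),\qquad x(a)=\frac{\int_a^1\pi}{D(a)\int\pi}.$$
Proposition \ref{p:ext}.1 gives $x\in\cX_\lambda$. By the first-order condition, $\bw$ maximizes $\mathcal F$ over mass pairs of norm at most one. Hence
$$A_W=\mathcal F(\bw)=\Big(\int\pi\Big)\Big(1+\Big(1+\int x\Big)^n\Big)^{1/n}.$$
For $|\bv|\le1$, H\"older's inequality gives $\mathcal F(\bv)\le Q_n(x)^{1/n}A_W\le c^{1/m}A_W$. A second application gives
$$\int(\bar\cG\bv)^\gamma\le\mathcal F(\bv)^\gamma\Big(\int(\bar\cG\bw)^\gamma\Big)^{1-\gamma}\le c^{\gamma/m}A_W .$$

For the reverse inequality let $\alpha$ be a maximizer in \eqref{c}; it is positive because $c>1$. Take $\delta\equiv\lambda$ and choose $R$ so that $k=(1-\eps)\eps^{-1}\one_{[\alpha-\eps,\alpha]}$. Then $R_0=1-\eps$ and $\mu=1/\eps$. For $|\bv|\le1$ we have $\bar X\le2+e^\lambda$ and $|\bar X(a)-\bar X(b)|\le e^\lambda|a-b|^{1/n}$. Therefore, as $\eps\to0$,
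$$\eps\,\bar\cG\bv(a)\longrightarrow D(a)\bar X(\alpha)=D(a)\Big(v_0+\int(1+x_\alpha)v\Big)$$
uniformly in $a$ and $\bv$. It follows that $A_V/A_W\to Q_n(x_\alpha)^{\gamma/n}=c^{\gamma/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:long}]
Let $\bar V$ and $\bar W$ be the suprema of $K\int(\bar\cG\bv)^\gamma-\frac\beta2|\bv|^m$ over all time-independent pairs and over mass pairs. By \eqref{scale}, $\bar V/\bar W=(A_V/A_W)^{1+\theta}$. By Lemma \ref{l:stat} the supremum of this ratio is $c(\rho,\lambda)^\theta$. We claim that for $\Omega>1+\mu$
\begin{align}\label{two}
\Big(1-\frac{1+\mu}\Omega\Big)^{1+\theta}\le\frac{V^\circ}{\Omega\bar V}\le1,\qquad \Big(1-\frac{1+\mu}\Omega\Big)^{1+\theta}\le\frac{W^\circ}{\Omega\bar W}\le1 .
\end{align}

Write $\langle f\rangle=\Omega^{-1}\int_0^Te^{-rt}f(t)\,dt$. If $f\ge0$ vanishes for $t<0$, then delaying $f$ does not increase $\langle f\rangle$. Since $U$ has total mass $\mu$, formula \eqref{G} gives $\langle\cG\bv\rangle\le\bar\cG\langle\bv\rangle$. By Jensen's inequality, $\langle(\cG\bv)^\gamma\rangle\le(\bar\cG\langle\bv\rangle)^\gamma$ and $\langle|\bv|^m\rangle\ge|\langle\bv\rangle|^m$. The average of a mass campaign is a mass pair, so both upper bounds follow.

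Now let $\bv$ be constant for $t\ge0$. Then $X(s,a)=\bar X(a)$ for $s\ge0$. The measure $k^{*j}$ has mass $R_0^j$ and is supported in $[0,j]$. Keeping in \eqref{G} only the terms of $U$ with $j+1\le t-a$, we get
$$\cG\bv(t,a)\ge\big(1-R_0^{\lfloor t-a\rfloor}\big)\,\bar\cG\bv(a),\qquad t\ge a,$$
with the convention $R_0^0=1$. Since $z^\gamma\ge z$ on $[0,1]$ and $\int_a^\infty R_0^{\lfloor t-a\rfloor}dt=\mu$, the discounted revenue is at least $(\Omega-1-\mu)K\int(\bar\cG\bv)^\gamma$. The discounted cost is $\Omega\frac\beta2|\bv|^m$. The lower bounds in \eqref{two} follow from \eqref{scale}.

Part 1 follows from \eqref{red} and \eqref{two}. For part 2 it remains to check that $J_0$ is bounded in $T$ and $r$. Let $b_j=\sup_{j\le t\le j+1}G^0(t,0)<\infty$. For $j\ge1$ the boundary condition gives $b_j\le R_0\max\{b_{j-1},b_j\}$, so $b_j\le R_0b_{j-1}$. Thus $G^0$ decays exponentially, uniformly in $a$. We conclude that $V/\Omega\to\bar V$ and $W/\Omega\to\bar W$.
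\end{proof}

\begin{corollary}\label{c:sharp}
The spending factor $c(\rho,1)$ in Theorem \ref{t:dom} cannot be lowered, even if $R_0<1$ and the mass campaign may be chosen freely with knowledge of $R$ and $\delta$.
\end{corollary}

\begin{proof}
Suppose that a factor $c'$ always suffices for \eqref{dom}. Take $\gamma=1$, $r=0$ and $G_0=0$, and apply \eqref{dom} with $[t_1,t_2]=[0,T]$ to campaigns vanishing after $T$. By \eqref{scale}, $V(T)\le(c')^\theta W(T+1)$. Dividing by $T$ and letting $T\to\infty$ gives $\bar V\le(c')^\theta\bar W$ whenever $\delta\le1$ and $R_0<1$. Hence $c'\ge c(\rho,1)$.
\end{proof}

\subsection{Bounds which are uniform in the recommendation rate}
The error term in Theorem \ref{t:long} deteriorates as $R_0\to1$. We can avoid this either by giving the mass advertiser a longer horizon or by accepting a crude constant.

\begin{theorem}\label{t:unif}
Let $\delta\le1$, and let $T$, $r$, $\rho$, $\gamma$ and $G_0$ be arbitrary.
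\begin{enumerate}
\item For every $R$, including the case $R_0\ge1$, and every $L>0$,
$$V(T)-J_0(T)\le c(\rho,1)^\theta\Big[\Big(1+\frac2L\Big)^\gamma e^{r(L+1)}\Big]^{1+\theta}\,W(T+L+1).$$
\item If $R_0\le1$, then $V(T)\le39\,W(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of \eqref{red} we work with $G_0=0$. Let $\bv$ be a campaign of positive cost which vanishes after $T$, and let $G=\cG\bv$.

\emph{Part 1.} Take $\hat\bv$ from Theorem \ref{t:dom} and define the mass campaign $\bw(t)=\frac1L\int_0^{L+2}\hat\bv(t-\sigma)\,d\sigma$. By convexity, its discounted cost is at most $c(\rho,1)(1+2/L)^m$ times that of $\bv$. By \eqref{dom},
$$\cG\bw(t,a)=\frac1L\int_{t-L-2}^t\hat G(s,a)\,ds\ge\frac1L\int_1^{L+1}G(t-\sigma,a)\,d\sigma .$$
By Jensen's inequality, the discounted revenue of $\bw$ on $[0,T+L+1]$ is at least $e^{-r(L+1)}$ times that of $\bv$ on $[0,T]$. Now apply \eqref{scale}.

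\emph{Part 2.} Put $\bar v(t)=\int v(t,a)\,da$ and
$$S(t)=\int\bar v(t-\sigma)\,d\sigma,\qquad E(t,a)=\int_0^a\frac{D(a)}{D(b)}\,v(t-a+b,b)\,db,\qquad z(t)=\int R(a)E(t,a)\,da .$$
Solving the renewal equation for $G(t,0)$ gives $G=E+F$, where $F(t,a)=D(a)\big(U*(v_0+\bar v+z)\big)(t-a)$. Also $\int E(t,a)\,da\le S(t)$. Subadditivity and concavity of the power yield, for each $t$,
$$\int G^\gamma da\le\int F^\gamma da+S^\gamma\le2^{1-\gamma}\int(F+S)^\gamma da .$$
Consider the mass campaign $w=e\bar v$, $w_0=v_0+z+eS$. Since $eD\ge1$ and $U\ge k^{*0}$, the same decomposition gives
$$\cG\bw(t,a)\ge F(t,a)+S(t-a)+\int_0^a\bar v(t-\sigma)\,d\sigma\ge F(t,a)+S(t).$$
So the revenue of $\bw$ is at least $2^{\gamma-1}$ times that of $\bv$.

To estimate the cost, let $\|\cdot\|$ be the norm of $L^m((0,T),e^{-rt}dt)$, which is not increased by delays. Normalize $\int_0^Te^{-rt}|\bv|^mdt=1$. Then $\|v_0\|,\|\bar v\|,\|S\|\le1$. By the inequalities of Minkowski and H\"older, and since $m\ge2$,
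$$\|z\|\le R_0\int e^b\,\|v(\cdot,b)\|\,db\le\Big(\int e^{2b}db\Big)^{1/2}<1.79 .$$
Hence $\|w_0\|^m+\|w\|^m\le(5.51^2+e^2)^{m/2}<38^{m/2}$. As $\theta\le1$, \eqref{scale} gives
$$V^\circ\le\big(2^{1-\gamma}38^{\gamma/2}\big)^{1+\theta}W^\circ\le38\,W^\circ .$$
For general $G_0$ we obtain $V\le J_0+38W\le39W$.
\end{proof}

\subsection{Linear revenue at every horizon}
For $\gamma=1$ we can compare the gains from advertising themselves.

\begin{theorem}\label{t:lin}
Let $\gamma=1$, and let $T$, $r$, $\rho$ and $G_0$ be arbitrary.
\begin{enumerate}
\item If $\delta\le1$ and $R_0\le1$, then $V-J_0\le\left(\frac54\right)^\theta(W-J_0)$.
\item If $R$ is nonincreasing and $\delta$ is nondecreasing, then $V-J_0\le\big(\frac{\sqrt{10}-1}2\big)^\theta(W-J_0)$.
\end{enumerate}
\end{theorem}

The proof uses the sublinear functional $N(x)=\|x\|_2-\int x$ on $L^2(0,1)$ and the following estimate.

\begin{lemma}\label{l:h}
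Let $\delta\le1$, $\tau\in(0,1]$ and
$$h_\tau(a)=\frac{\int_0^{\min\{\tau,1-a\}}D(a+s)\,ds}{D(a)\int_0^\tau D(s)\,ds}.$$
If $g$ is measurable and $0\le g(a)\le e^a$, then $N(h_\tau+g)\le\frac12$.
\end{lemma}

\begin{proof}
Let $x=h_\tau+g$, $M=\int x$ and $b=1.9-\tau/2$. It suffices to prove $\|x-b\|_2\le\sqrt b$, because then $\int x^2\le(2M+1)b-b^2\le(M+\frac12)^2$.

Put $\ell(a)=\min\{1,(1-a)/\tau\}$. Then $h_\tau=\ell\kappa$, where
$$\kappa(a)=\frac{\int D(a+\tau\ell(a)s)\,ds}{D(a)\int D(\tau s)\,ds}.$$
Since $0\le a+\tau\ell s-\tau s\le a$ for $s\in[0,1]$, we have $e^{-a}\le\kappa\le e^a$. Moreover, both $\int D(a+\tau\ell s)\,ds/D(a)$ and $\int D(\tau s)\,ds$ lie in $[(1-e^{-\tau})/\tau,1]$. Hence
$$1-\frac\tau2\le\kappa\le\frac\tau{1-e^{-\tau}}\le1+\frac\tau2+\frac{\tau^2}{12}.$$
The function $\zeta=h_\tau-\ell$ therefore satisfies
\begin{align}\label{zeta}
-\min\Big\{a,\frac{\tau\ell}2\Big\}\le\zeta\le\min\Big\{e^a-1,\Big(\frac12+\frac\tau{12}\Big)\tau\ell\Big\},\qquad\text{where }\tau\ell\le1-a .
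\end{align}
The function $\ell(a)+a$ rises linearly from $1$ to $2-\tau$ and returns linearly to $1$. Its mean is $(3-\tau)/2=b-0.4$ and its standard deviation is $(1-\tau)/\sqrt{12}$. Consequently
\begin{align}\label{split}
\|x-b\|_2\le\frac{1-\tau}{\sqrt{12}}+\|\zeta+g-a-0.4\|_2 .
\end{align}

Let $\tau\ge\frac13$. By convexity, $e^a\le1+1.2a$ on $[0,\frac13]$ and $e^a\le0.7+2.1a$ on $[\frac13,1]$. With \eqref{zeta} this gives
$$|\zeta+g-a-0.4|\le\begin{cases}0.6+1.4a,& 0\le a\le\frac13,\\ 0.9+0.5a,& \frac13\le a\le1.\end{cases}$$
The right-hand side has $L^2$ norm less than $1.122$. The inequality $1.122+(1-\tau)/\sqrt{12}\le\sqrt{1.9-\tau/2}$ holds at $\tau=\frac13$, where its sides are below $1.315$ and above $1.316$, and it holds at $\tau=1$. By concavity it holds in between.

Let $\tau\le\frac13$. Then \eqref{zeta} gives $\|\zeta\|_2\le0.53\,\tau\|\ell\|_2=0.53\,\tau\sqrt{1-2\tau/3}$. Since $e^a-a\le1.04$ on $[0,0.24]$ and $e^a\le2a+0.8$ on $[0.24,1]$, we have $|g-a-0.4|\le\max\{0.64,\,a+0.4\}$. This bound has $L^2$ norm less than $0.963$. The function $(1-\tau)/\sqrt{12}+0.53\,\tau\sqrt{1-2\tau/3}$ increases on $[0,\frac13]$ and is less than $0.349$ at $\tau=\frac13$. By \eqref{split}, $\|x-b\|_2<1.312<\sqrt b$.
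\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lin}]
Let $p$ be the bounded solution of
\begin{align}\label{p}
p(t,a)=\int_0^{1-a}e^{-rs}\one_{\{t+s<T\}}\frac{D(a+s)}{D(a)}\big(K+R(a+s)\,p_0(t+s)\big)\,ds,\qquad p_0(t)=p(t,0).
\end{align}
In the notation of \cite{BG}, $p=-e^{rt}\xi$. For $a=0$, \eqref{p} is a backward Volterra equation with a bounded nonnegative kernel. Its Picard iterates, started from zero, are nonincreasing in $t$. Hence $p_0$ is nonincreasing. It is positive on $[0,T)$ and vanishes on $[T,\infty)$.

Along characteristics, the derivative of $e^{-rt}p\,\cG\bv$ is $e^{-rt}\big(pv-(K+Rp_0)\cG\bv\big)$. Integrating over $[0,T]\times[0,1]$ and using the boundary condition in \eqref{1}, we get
$$J-J_0=\int_0^Te^{-rt}\Big(p_0v_0+\int(p_0+p)\,v\,da-\frac\beta2|\bv|^m\Big)dt .$$
We maximize the integrand at each $t$. With the same constant $c_1=c_1(\beta,\rho)>0$ in both formulas,
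\begin{align}\label{VW}
V-J_0=c_1\int_0^Te^{-rt}\Big(p_0^n+\int(p_0+p)^nda\Big)dt,\qquad
W-J_0=c_1\int_0^Te^{-rt}\Big(p_0^n+\Big(p_0+\int p\,da\Big)^n\Big)dt .
\end{align}
Fix $t<T$, and put $x=p(t,\cdot)/p_0(t)$ and $M=\int x$. Since $\theta=n-1$, by \eqref{VW} and Proposition \ref{p:ext}.3 it is enough to bound $Q_2(x)$.

\emph{Part 1.} The function $\psi(s)=e^{-rs}p_0(t+s)/p_0(t)$ is nonincreasing, with values in $[0,1]$. Equation \eqref{p} reads
$$x(a)=\eps\,h(a)+\frac1{D(a)}\int_a^1k(b)\,\psi(b-a)\,db,$$
where $\eps h$ is the term containing $K$, normalized by $h(0)=1$. Setting $a=0$ shows that $\eps=1-\int k\psi\in(0,1]$. On $[0,1)$ the nonincreasing weight $e^{-rs}\one_{\{t+s<T\}}$ is a nonnegative mixture of the indicators $\one_{\{s<\tau\}}$, $\tau\in(0,1]$. Hence $h$ is an average of the functions $h_\tau$ with respect to a probability measure. Write $x=x_1+\eps(h+g)$, where
$$x_1(a)=\frac1{D(a)}\int_a^1k\psi,\qquad g(a)=\frac1{\eps D(a)}\int_a^1k(b)\big(\psi(b-a)-\psi(b)\big)\,db .$$
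Because $R_0\le1$, we have $\int k(1-\psi)\le\eps$, and so $0\le g\le e^a$. Lemma \ref{l:h} and convexity give $N(h+g)\le\frac12$. By Proposition \ref{p:ext}.1, $x_1=(1-\eps)y$ for some $y\in\cX_1$. Proposition \ref{p:ext}.2 with $n=2$ gives $\int y^2\le\int y+\frac12(\int y)^2$, so $N(y)\le\frac12$. Thus $N(x)\le\frac12$, that is, $\int x^2\le(M+\frac12)^2$. By the Cauchy--Schwarz inequality,
$$Q_2(x)\le\frac{\big(\frac12+(1+M)\big)^2}{1+(1+M)^2}\le\frac54 .$$

\emph{Part 2.} Under the monotonicity assumptions, both the integrand and the interval of integration in \eqref{p} are nonincreasing in $a$. So $0\le x\le1$ and $\int x^2\le M$. Hence
$$Q_2(x)\le\frac{2+3M}{2+2M+M^2}\le\frac{\sqrt{10}-1}2,$$
the maximum being attained at $2+3M=\sqrt{10}$.
\end{proof}

Two examples show the limits of these results.

\begin{remark}
For $\gamma<1$ the ratio $(V-J_0)/(W-J_0)$ is unbounded over $G_0$, so Theorem \ref{t:lin} needs linear revenue. Take $\delta\equiv0$, $R\equiv\frac12$, $T=\frac12$ and $0<\eps<\frac14$. Let $G_0=1$ on $[0,\eps]$ and $G_0=8H$ elsewhere, where $H^{\gamma-1}=\eps$. For $t\le T$ we have $G^0=1$ on the strip $\Sigma=\{t\le a\le t+\eps\}$ and $G^0\ge H$ outside it, up to a null set. The campaign $v_0=0$, $v=s\one_\Sigma$, with a small $s>0$ independent of $\eps$, gains at least a constant multiple of $\eps$. By concavity, a mass campaign $\bw$ increases revenue by at most
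$$K\gamma\int_0^T\!\!\int(G^0)^{\gamma-1}\cG\bw\,da\,dt\le C\eps\int_0^T(w_0+w)\,dt .$$
Hence $W-J_0=O(\eps^n)$, and $n>1$.
\end{remark}

\begin{remark}
For large $\lambda$ the long-run constant fails at short horizons. Take $\rho=\gamma=1$, $r=0$, $\delta\equiv\lambda\ge1$, $T=e^{-\lambda}$ and $R=e^{2\lambda}\one_{[1-T/4,1]}$, so that $R_0\le\frac14e^{\lambda T/4}<1$. From \eqref{p} we get $p_0\le KT$ and $p\le KT\left(1+e^\lambda\one_{[1-5T/4,1]}\right)$, whence $\int p\,da\le3KT$. We also get $p\ge KTe^{\lambda-2}/16$ for $t\le T/4$ and $1-T/2\le a\le1-T/4$. By \eqref{VW}, $(V-J_0)/(W-J_0)$ is at least a constant multiple of $e^\lambda$, whereas $c(1,\lambda)\sim\lambda/2$.
\end{remark}

For $\rho=1$, Theorems \ref{t:long} and \ref{t:lin} place the best constant in Theorem \ref{t:lin}.1 between $\sqrt5/2$ and $5/4$. We do not know its exact value.

\section{Consequences for the simulated goodwill model}\label{s:sim}
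The experiments in \cite[Section 7]{BG} use two values of $\rho$ and two values of the goodwill elasticity of demand, which is $\gamma$ in our notation. For these four scenarios, Table \ref{tb} lists the bound $(\sqrt5/2)^\theta-1$ on the long-run relative increase of profit due to segmentation. It holds for all $\delta\le1$ and $R_0<1$, and it is the exact supremum in the rows with $\rho=1$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$\rho$ & $\gamma$ & $\theta$ & bound on $\lim (V-W)/W$\\ \hline
0.5 & 0.1 & $1/39$ & $0.29\%$\\ \hline
0.5 & 1 & $1/3$ & $3.79\%$\\ \hline
1 & 0.1 & $1/19$ & $0.59\%$\\ \hline
1 & 1 & $1$ & $11.81\%$\\ \hline
\end{tabular}
\smallskip
\caption{\textit{The value of segmentation as $T\to\infty$ and $r\to0$, rounded upwards.}}
\label{tb}
\end{table}

The experiments themselves have $T=1$, a decreasing $R$ and an increasing $\delta$. The two with $\gamma=1$ are therefore covered by Theorem \ref{t:lin}.2. In them, optimal advertising is reported to raise profit by $40\%$ for $\rho=0.5$ and by $30\%$ for $\rho=1$. A mass campaign obtains at least $97.4\%$ of the first gain and at least $92.4\%$ of the second. Knowledge of usage experience thus accounts for at most about one of the $40$ percentage points and about $2.3$ of the $30$.

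\end{document}
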